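# Which multiplier does stochastic proximal splitting compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of stochastic splitting proximal gradient methods rests on a multiplier: one subgradient of each nonsmooth component at a solution, chosen so that the total mean vanishes. With redundant constraints or overcomplete sparsity operators there are many multipliers, and the method stores none of them. We show that on polyhedral problems it nevertheless selects one. Its averaged proximal residuals converge almost surely to a deterministic multiplier that depends neither on the starting point nor on the stepsizes. The rate is $\mathcal O(K^{-1/2})$ for strongly convex problems and for linear programs, with no nondegeneracy assumption. The variance constant of this multiplier is at most 4 times the smallest possible, and 4 is sharp. For strictly feasible linear inequalities sampled independently of the gradient, the multiplier is maximally complementary, even when the gradient is exact. With one curved constraint, the averages can fail to converge.

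## 1 Introduction

We study the convex composite problem
$$\min_{x\in\mathbb R^n}\ F(x):=\mathbb E[f(x;\xi)]+\mathbb E[h(x;\xi)],\tag{1}$$
where $f(\cdot;\xi)$ is smooth and $h(\cdot;\xi)$ has a cheap proximal map. The Stochastic Splitting Proximal Gradient method (SSPG) draws one sample $\xi$ and uses it for a gradient step followed by a proximal step. For strongly convex problems, Patrascu and Irofti [1] proved
$$\mathbb E\|x^{k+1}-x^*\|^2\le(1-\sigma_f\mu_k)\,\mathbb E\|x^k-x^*\|^2+\mu_k^2\Sigma .$$
Here $\Sigma$ is twice the second moment of a zero-mean selection of subgradients at $x^*$. We call the nonsmooth part of such a selection a *multiplier*.

In the models that motivate [1], such as cosparse representation and graph trend filtering, the active rows of the regularizer are often linearly dependent. There is then a whole polyhedron of multipliers, and the proof may use any of them. We ask whether the algorithm itself uses a particular one, and if so, which.

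Two guesses are natural. The choice could wander, since no dual variable holds it in place. Or it could be the multiplier that minimizes $\Sigma$. For polyhedral problems the first guess is false, and the second fails in general.

**Contributions.**

- (i) For polyhedral components, the averaged proximal residuals converge to a single deterministic multiplier $\bar u$. For strongly convex problems the expected error is $\mathcal O(K^{-1/2})$, matching the primal bound (Theorem 7). Polyhedrality cannot be dropped (Proposition 8).
- (ii) We prove $\Sigma(\bar u)\le4\min\Sigma$, with the optimal constant (Theorem 9).
- (iii) For strictly feasible linear inequalities sampled independently of the gradient, $\bar u$ is nonzero on every constraint that some multiplier uses (Theorem 11). Random half-space projections therefore reveal the optimal partition of a linear program.

### 1.1 Previous work

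Sampled proximal methods were analyzed in [2,3,4], and SSPG in [5,1]. Recent papers treat convergence of the iterates [6] and last-iterate rates [7]. These results concern the primal sequence. Methods such as [8] store dual variables and feed them back into the iteration, which gives different dynamics.

Recovering multipliers by averaging is an old idea for subgradient methods. The closest results we know are those of Larsson, Patriksson and Strömberg [9,10], extended in [11], which give convergence of averages to a solution *set*. Grimmer and Li [12] bound the dual gap of such averages. Bolte, Pauwels and Ríos-Zertuche [13] show that averaged subgradients cancel near limit points. None of these conclusions distinguishes between two optimal multipliers. We are not aware of an earlier result that gives a limit point, or a rate towards it, for sampled proximal steps with nonunique multipliers.

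Selection of maximally complementary solutions is known for interior-point methods [14] and for the exponential penalty [15]. There it is produced by a barrier or an entropy. SSPG has neither.

Our main tool is the finite length of products of projections onto finitely many subspaces, proved by Güntürk and Thao [16]; see also [17]. We include a short proof. The stability estimate that we deduce from it is a discrete, switched analogue of the Lipschitz estimates for polyhedral stop operators and Skorokhod maps [18,19].

**Notations.** We write $[m]=\{1,\dots,m\}$. The projection onto a set $D$ is $\pi_D$, the distance to it is $\operatorname{dist}_D$, and its indicator function is $\mathbb I_D$. Norms are Euclidean. The letter $C$ denotes finite constants that do not depend on the iteration counters and may change from line to line.

### 1.2 Preliminaries

**Assumption 1.**

(i) Each $f(\cdot;\xi)$ is convex with $L_f$-Lipschitz gradient, where $L_f\ge0$. Moreover $\mathbb E|f(0;\xi)|<\infty$ and $\mathbb E\|\nabla f(0;\xi)\|^2<\infty$.

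(ii) $h(\cdot;\xi)=h_{i(\xi)}$, where $h_1,\dots,h_m$ are proper polyhedral convex functions and $p_i:=\mathbb P(i(\xi)=i)>0$.

(iii) Problem (1) has a solution $x^*$ with finite value.

The gradient sample and the index $i(\xi)$ may be dependent in any way. Fix $x^*$ and put
$$f=\mathbb E f(\cdot;\xi),\qquad a(\xi)=\nabla f(x^*;\xi),\qquad D_i=\partial h_i(x^*).$$
The multipliers and their variance constants are
$$\Lambda=\Big\{u\in\prod_{i}D_i:\ \mathbb E[a(\xi)+u_{i(\xi)}]=0\Big\},\qquad \Sigma(u)=2\,\mathbb E\|a(\xi)+u_{i(\xi)}\|^2 .$$
Each $D_i$ is a nonempty polyhedron, and $\Lambda\ne\emptyset$ by the polyhedral sum rule [20, Theorems 23.8 and 23.10].

## 2 The algorithm and its dual averages

Fix $x^0$ and nonincreasing stepsizes $\mu_k>0$ with $2L_f\mu_k\le1$.

**SSPG.** For $k\ge0$:

1. Draw an independent sample $\xi_k$ and set $i_k=i(\xi_k)$.
2. Update
$$y^k=x^k-\mu_k\nabla f(x^k;\xi_k),\qquad x^{k+1}=\arg\min_x\ h_{i_k}(x)+\frac{1}{2\mu_k}\|x-y^k\|^2 .$$

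The residual $v^k=(y^k-x^{k+1})/\mu_k$ belongs to $\partial h_{i_k}(x^{k+1})$. We study the *dual averages*
$$u_i^K=\frac1{Kp_i}\sum_{k<K}v^k\,\mathbf 1_{\{i_k=i\}},\qquad i\in[m].$$
They are only recorded and do not affect the iteration.

Their limit will be described by the *tangent chain*. With $a_k=a(\xi_k)$ and $w^0=0$, it is
$$z^k=\pi_{D_{i_k}}(w^k-a_k),\qquad w^{k+1}=w^k-a_k-z^k.\tag{2}$$
This is SSPG with unit stepsize, applied to the directional derivatives of the components at $x^*$. The chain need not be bounded or have a stationary law.

## 3 Convergence of the dual averages

We begin with the known finite-length property.

**Lemma 2** (cf. [16]). *Given subspaces $V_1,\dots,V_N\subseteq\mathbb R^n$, there is $M$ such that every sequence $q^{k+1}=\pi_{V_{j_k}}(q^k)$ satisfies*
$$\sum_{k<K}\|q^{k+1}-q^k\|\le M\big(\|q^0\|^2-\|q^K\|^2\big)^{1/2}\le M\|q^0\|.$$

*Proof.* We use induction on $N$. For $N=1$ take $M=1$. Let $M'$ work for all proper subfamilies, and put $B=M'+1$ and $V=\bigcap_jV_j$. Subtracting $\pi_V(q^0)$ from the sequence changes neither side of the first inequality, so assume $q^k\in V^\perp$. On $V^\perp$ we have $\|q\|\le\kappa\max_j\operatorname{dist}_{V_j}(q)$ for some $\kappa\ge1$.

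Cut the sequence into consecutive blocks, each ending as soon as all $N$ subspaces have been used. The last block may be incomplete. Consider a block that starts at $q$, has path length $\ell$, and lowers the squared norm by $d$. The induction hypothesis, applied to all its steps but the last, gives $\ell\le B\sqrt d\le B\|q\|$.

A complete block visits every $V_j$, so $\|q\|\le\kappa\ell\le\kappa B\sqrt d$. It therefore multiplies the norm by at most $\rho=(1-(\kappa B)^{-2})^{1/2}<1$. Hence the total length is at most $B\|q^0\|/(1-\rho)$.

If the first block is complete, then $\|q^0\|\le\kappa B(\|q^0\|^2-\|q^K\|^2)^{1/2}$ and we are done. Otherwise the induction hypothesis applies to the whole sequence. ∎

Firm nonexpansiveness controls differences of residuals only in $\ell^2$. For polyhedra we get control in $\ell^1$, uniformly in time, which allows perturbations to be added up.

**Lemma 3.** *Given nonempty polyhedra $D_1,\dots,D_m$, there is $M$ with the following property. Fix any indices $i_k$ and consider*
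$$z^k=\pi_{D_{i_k}}(w^k+b^k),\qquad w^{k+1}=w^k+b^k-z^k.\tag{3}$$
*For every $K$, the solutions with data $(w^0,b)$ and $(\tilde w^0,\tilde b)$ satisfy*
$$\sum_{k<K}\|z^k-\tilde z^k\|\le M\Big(\|w^0-\tilde w^0\|+\sum_{k<K}\|b^k-\tilde b^k\|\Big).$$

*Proof.* The space is covered by finitely many polyhedra, on each of which $\pi_{D_i}$ is the projection onto the affine hull of a face of $D_i$. Let $V_1,\dots,V_N$ be the orthogonal complements of the direction spaces of all these faces, and take $M$ from Lemma 2.

Interpolate linearly between the two sets of data, with parameter $t\in[0,1]$. The vectors $z^k(t)$, $k<K$, are continuous and piecewise affine in $t$. Outside finitely many values of $t$,
$$\dot w^{k+1}=\pi_{V_{j_k}}(\dot w^k+\dot b^k),\qquad \dot z^k=(I-\pi_{V_{j_k}})(\dot w^k+\dot b^k)$$
for some indices $j_k=j_k(t)$.

For fixed $t$, this system is linear in the inputs $\dot w^0,\dot b^0,\dot b^1,\dots$. If only one input is nonzero, the vectors $-\dot z^k$ are the displacements of a product of projections applied to that input. Lemma 2 and superposition give
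$$\sum_{k<K}\|\dot z^k\|\le M\Big(\|\dot w^0\|+\sum_{k<K}\|\dot b^k\|\Big).$$
Integrate over $t$. ∎

We can now construct the limit. For the tangent chain, define $S^K\in(\mathbb R^n)^m$ by $S_i^K=\sum_{k<K}z^k\mathbf 1_{\{i_k=i\}}$. The next lemma uses only that the $D_i$ are polyhedra, $\mathbb E\|a\|^2<\infty$ and $\Lambda\neq\emptyset$.

**Lemma 4.** *There is $\bar u\in\Lambda$, determined by the sets $D_i$ and the law of $(a(\xi),i(\xi))$, such that for all $i$*
$$\mathbb E\|S_i^K-Kp_i\bar u_i\|^2\le CK,\qquad S_i^K/K\to p_i\bar u_i\quad\text{a.s.}$$

*Proof.* *Energy.* Take any $u\in\Lambda$. Since $w^{k+1}$ is normal to $D_{i_k}$ at $z^k$,
$$G_k:=\langle z^k-u_{i_k},w^{k+1}\rangle=\max_{d\in D_{i_k}}\langle d-u_{i_k},w^{k+1}\rangle\ge0 .$$
Square the identity $w^{k+1}+(z^k-u_{i_k})=w^k-(a_k+u_{i_k})$, take expectations and sum. This gives
$$\mathbb E\|w^K\|^2+\sum_{k<K}\mathbb E\big[2G_k+\|z^k-u_{i_k}\|^2\big]=\tfrac12K\,\Sigma(u).\tag{4}$$
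In particular, $\mathbb E\|w^K\|\le C\sqrt K$ and $\sum_{k<K}\mathbb E\|z^k\|^2\le CK$.

*Mean.* Put $s_K=\mathbb ES^K$. Compare the chain after time $K$ with a chain restarted from $0$ and driven by the same samples. By Lemma 3,
$$\|s_{K+J}-s_K-s_J\|\le M\,\mathbb E\|w^K\|\le C\sqrt K.\tag{5}$$
Taking $J=K$ and summing a geometric series shows that $\ell(K)=\lim_j2^{-j}s_{2^jK}$ exists and that $\|\ell(K)-s_K\|\le C\sqrt K$. Applying (5) to $(2^jK,2^jJ)$ shows that $\ell$ is additive, so $\ell(K)=K\ell(1)$.

Define $\bar u_i=\ell(1)_i/p_i$. Then
$$\bar u_i=\lim_{K\to\infty}\frac1K\sum_{k<K}\mathbb E[z^k\mid i_k=i]\in D_i.\tag{6}$$
Since $\sum_{k<K}(a_k+z^k)=-w^K$, we obtain $\bar u\in\Lambda$.

*Variance.* Replace one sample $\xi_j$ by an independent copy, and mark the resulting quantities with a prime. The state $w^{j+1}$ changes by at most
$$H_j=\|a_j\|+\|z^j\|+\|a_j'\|+\|z'^j\|.$$
By Lemma 3 applied from time $j+1$, the vector $S^K$ changes by at most $(M+1)H_j$. The pair $(a_j',z'^j)$ has the law of $(a_j,z^j)$. The Efron–Stein inequality therefore gives
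$$\mathbb E\|S^K-s_K\|^2\le\tfrac12(M+1)^2\sum_{j<K}\mathbb EH_j^2\le CK .$$

*Almost sure convergence.* The bound just proved gives convergence along $K=j^2$. The sum $Q_K=\sum_{k<K}\|z^k\|^2$ is nondecreasing, and $\mathbb E\sum_j2^{-3j/2}Q_{2^j}<\infty$. Hence $Q_K=o(K^{3/2})$ almost surely. Between consecutive squares, $S^K$ moves by at most $((2j+1)Q_{(j+1)^2})^{1/2}=o(j^2)$. ∎

We return to SSPG. Fix $u\in\Lambda$ and write
$$e^k=x^k-x^*,\quad r_k=\mathbb E\|e^k\|^2,\quad \delta^k=\nabla f(x^k;\xi_k)-a_k,\quad \Gamma_k=\langle v^k-u_{i_k},e^{k+1}\rangle .$$
By monotonicity, $\Gamma_k\ge0$ and $\langle\delta^k,e^k\rangle\ge0$. The following is the recurrence of [1] with the term $\Gamma_k$ retained. It does not use polyhedrality.

**Lemma 5.** *We have*
$$r_{k+1}+\mu_k\,\mathbb E\big[\langle\delta^k,e^k\rangle+2\Gamma_k\big]\le r_k+\mu_k^2\Sigma(u).\tag{7}$$
*If $f$ is $\sigma_f$-strongly convex and $\mu_k=\theta/(k+k_0)$ with $\theta\sigma_f>1$, then $r_k\le C\mu_k$.*

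*Proof.* Square the identity
$$e^{k+1}+\mu_k(v^k-u_{i_k})=e^k-\mu_k(a_k+u_{i_k}+\delta^k).$$
The vector $a_k+u_{i_k}$ is centered and independent of $e^k$, so
$$r_{k+1}+2\mu_k\mathbb E\Gamma_k\le r_k-2\mu_k\mathbb E\langle\delta^k,e^k\rangle+\mu_k^2\Sigma(u)+2\mu_k^2\mathbb E\|\delta^k\|^2 .$$
Cocoercivity gives $\|\delta^k\|^2\le L_f\langle\delta^k,e^k\rangle$. Since $2L_f\mu_k\le1$, (7) follows.

Under strong convexity, $\mathbb E\langle\delta^k,e^k\rangle\ge\sigma_fr_k$. Also $\mu_{k+1}\ge\mu_k(1-\mu_k/\theta)$. Induction then gives $r_k\le A\mu_k$ with $A=\max\{r_0/\mu_0,\ \Sigma(u)/(\sigma_f-1/\theta)\}$. ∎

The term $\Gamma_k$ bounds the distance between a true proximal step and a step of the tangent chain. The bound is global, so we never need the iterates to approach $x^*$.

**Lemma 6.** *There is $C$ such that, for all $i$, $x$ and $v\in\partial h_i(x)$, some maximizer $\tilde v$ of $\langle\cdot,x-x^*\rangle$ over $D_i$ satisfies*
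$$\|v-\tilde v\|\le C\langle v-u_i,x-x^*\rangle .$$

*Proof.* Normalize so that $x^*=0$ and $h_i(0)=0$. With disjoint finite index sets $J,J'$, write
$$h_i(x)=\max_{j\in J}\big(\langle b_j,x\rangle-\beta_j\big)\quad\text{on}\quad\operatorname{dom}h_i=\{x:\langle b_j,x\rangle\le\beta_j,\ j\in J'\}.$$
Then all $\beta_j\ge0$, some $j\in J$ has $\beta_j=0$, and
$$D_i=\operatorname{conv}\{b_j:j\in J,\ \beta_j=0\}+\operatorname{cone}\{b_j:j\in J',\ \beta_j=0\}.$$
We have $v=\sum_jt_jb_j$, where $t\ge0$ is supported on the indices active at $x$ and $\sum_{j\in J}t_j=1$. Consequently
$$\sum_jt_j\beta_j=\langle v,x\rangle-h_i(x)\le\langle v-u_i,x\rangle .$$
So the total weight on indices with $\beta_j>0$ is at most $C\langle v-u_i,x\rangle$.

Let $j_0$ maximize $\langle b_j,x\rangle$ among the $j\in J$ with $\beta_j=0$. To form $\tilde v$, take the weights with $\beta_j>0$, delete those in $J'$, and move those in $J$ to $j_0$. Then $\tilde v\in D_i$, and the distance bound holds.

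Each remaining $j\in J$ attains the same value $\langle b_j,x\rangle$ as $j_0$. Each remaining $j\in J'$ has $\langle b_j,x\rangle=0$, while all cone generators of $D_i$ have $\langle b_j,x\rangle\le0$. Hence $\tilde v$ is a maximizer. ∎

**Theorem 7.** *Let Assumption 1 hold, and let $\bar u\in\Lambda$ be given by Lemma 4.*

*(i) With a constant independent of the stepsizes,*
$$\mathbb E\|u^K-\bar u\|\le C\big(\eta_K+\sqrt{L_f\eta_K}\big),\qquad \eta_K=\frac{1+\sum_{k<K}\mu_k^2}{K\mu_{K-1}} .$$

*(ii) If $f$ is $\sigma_f$-strongly convex and $\mu_k=\theta/(k+k_0)$ with $\theta\sigma_f>1$, then $\mathbb E\|u^K-\bar u\|\le CK^{-1/2}$.*

*(iii) We have $u^K\to\bar u$ almost surely in case (ii), and also whenever $\mu_k=\mu_0(k+1)^{-\gamma}$ with $0<\gamma<1$.*

*Proof.* Put $\tau_0=1/\mu_0$ and $\tau_k=1/\mu_k-1/\mu_{k-1}\ge0$ for $k\ge1$. Apply Lemma 6 to $v^k\in\partial h_{i_k}(x^{k+1})$. It gives $\tilde v^k$ with $\|v^k-\tilde v^k\|\le C\Gamma_k$.

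Set $\tilde w^0=0$ and $\tilde w^{k+1}=e^{k+1}/\mu_k$. The maximizing property of $\tilde v^k$ says that $\tilde v^k=\pi_{D_{i_k}}(\tilde v^k+\tilde w^{k+1})$. Therefore $(\tilde w^k,\tilde v^k)$ solves (3) exactly, with inputs
$$\tilde b^k=\tilde w^{k+1}+\tilde v^k-\tilde w^k=-a_k-\delta^k+\tau_ke^k+(\tilde v^k-v^k).$$
The tangent chain solves (3) with inputs $-a_k$. By Lemma 3,
$$R_K:=\sum_{k<K}\|v^k-z^k\|\le C\sum_{k<K}\big(\|\delta^k\|+\tau_k\|e^k\|+\Gamma_k\big).\tag{8}$$
By Lemma 4,
$$\mathbb E\|u^K-\bar u\|\le C\big(K^{-1/2}+\mathbb ER_K/K\big).\tag{9}$$
Finally, dividing (7) by $\mu_k$ and summing by parts gives
$$\sum_{k<K}\mathbb E\big[\langle\delta^k,e^k\rangle+2\Gamma_k\big]\le B_K:=\sum_{k<K}\big(\tau_kr_k+\mu_k\Sigma(u)\big).$$

(i) By (7), $r_k\le C(1+\sum_{j<K}\mu_j^2)$ for $k<K$. Moreover $\sum_{k<K}\tau_k=1/\mu_{K-1}$ and $\mu_k\le\mu_k^2/\mu_{K-1}$. Thus $B_K$ and $\sum_{k<K}\tau_k\sqrt{r_k}$ are both at most $CK\eta_K$. Cocoercivity and Cauchy–Schwarz give $\sum_{k<K}\mathbb E\|\delta^k\|\le\sqrt{KL_fB_K}$. Insert these bounds into (8) and (9), and note that $\eta_K\ge2K^{-1/2}$.

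(ii) Now $\tau_k$ is bounded and $r_k\le C/(k+1)$, so $B_K\le C\log(K+1)$. Using $\|\delta^k\|\le L_f\|e^k\|$ in (8) gives $\mathbb ER_K\le C\sqrt K$.

(iii) In both cases $\mathbb ER_K\le CK^{1-\varepsilon}$ for some $\varepsilon>0$. Hence $\sum_j2^{-j}R_{2^j}<\infty$ almost surely. As $R_K$ is nondecreasing, $R_K/K\to0$. Lemma 4 completes the proof. ∎

**Remark.** The averages $u^K$ do not involve $x^*$, so $\bar u$ is the same for every choice of solution. For $L_f=0$, the constant stepsize $K^{-1/2}$ gives the rate $K^{-1/2}$ in (i). This order cannot be improved: for $h=\mathbb I_{\{0\}}$ and $x^0=0$, the vector $-u^K$ is the sample mean of $a_0,\dots,a_{K-1}$.

The theorem fails for curved constraints, even with strong convexity and linear regularity. The proof is in the Appendix.

**Proposition 8.** *Let $\xi=(\zeta,i)$ be uniform on $\{\pm1\}\times\{1,2\}$. On $\mathbb R^2$, take*
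$$f(x;\xi)=\tfrac12\|x-(2,\zeta)\|^2,\qquad h_1=\mathbb I_{\{x_1\le1\}},\qquad h_2=\mathbb I_{\{\|x\|\le1\}} .$$
*For $x^0=(1,0)$ and $\mu_k=2/(k+4)$ we have $r_k=\mathcal O(1/k)$, but $u^K$ does not converge in probability, even to a random limit.*

## 4 The selected multiplier

**Theorem 9.** *Under Assumption 1, $\Sigma(\bar u)\le4\min_{u\in\Lambda}\Sigma(u)$. No constant smaller than 4 works for all problems, even among strongly convex ones.*

*Proof.* For any $u\in\Lambda$, Jensen's inequality together with (6) and (4) gives
$$\sum_ip_i\|\bar u_i-u_i\|^2\le\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|z^k-u_{i_k}\|^2\le\tfrac12\Sigma(u).$$
The triangle inequality in $L^2$ yields $\sqrt{\Sigma(\bar u)}\le2\sqrt{\Sigma(u)}$. Sharpness is proved in the Appendix. ∎

To locate $\bar u$ within $\Lambda$, we need the tangent chain to be bounded on average in certain directions.

**Lemma 10.** *Suppose that $u\in\Lambda$ and $u_i\pm\rho c\in D_i$ for some index $i$, unit vector $c$ and $\rho>0$. Then $\sum_{k<K}\mathbb E|\langle c,w^k\rangle|\le CK$.*

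*Proof.* On the event $\{i_k=i\}$ we have $G_k\ge\rho|\langle c,w^{k+1}\rangle|$. This event is independent of $w^k$, so
$$p_i\,\mathbb E|\langle c,w^k\rangle|\le\mathbb E\big[G_k/\rho+\|a_k\|+\|z^k\|\big].$$
Sum over $k$ and use (4). ∎

Now let $h_i$ be the indicator of $\{x:\langle c_i,x\rangle\le d_i\}$, with $\|c_i\|=1$. Writing $p_iu_i=\lambda_ic_i$ identifies $\Lambda$ with the set of KKT multipliers
$$\Big\{\lambda\ge0:\ \nabla f(x^*)+\sum_i\lambda_ic_i=0,\quad\lambda_i=0\text{ if }\langle c_i,x^*\rangle<d_i\Big\}.$$
Let $\bar\lambda$ and $\lambda^K$ correspond to $\bar u$ and $u^K$.

**Theorem 11.** *In this setting, let Assumption 1 hold. Suppose that some point satisfies all inequalities strictly, and that*
$$\mathbb E[a(\xi)\mid i(\xi)]=\nabla f(x^*).\tag{10}$$
*Then $\bar\lambda_i>0$ if and only if some KKT multiplier has $\lambda_i>0$. Equivalently, $\bar\lambda$ lies in the relative interior of $\Lambda$.*

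Condition (10) holds for exact gradients, and for gradients sampled independently of the constraint.

*Proof.* Strict feasibility makes $\Lambda$ compact. Let $N=\{j:\bar\lambda_j=0\}$, and let $\lambda$ maximize $\phi(\lambda)=\sum_{j\in N}\lambda_j$ over $\Lambda$. Suppose, for a contradiction, that $\phi(\lambda)>0$. Put
$$I=\{i:\lambda_i>0\},\qquad V=\operatorname{span}\{c_i:i\in I\},\qquad p_I=\sum_{i\in I}p_i .$$
For $i\in I$ we have $D_i=\mathbb R_+c_i$, and Lemma 10 applies with $c=c_i$. Hence
$$\sum_{k<K}\mathbb E\|\pi_V(w^k)\|\le CK.\tag{11}$$

*A restricted chain.* Consider the tangent chain whose samples are conditioned on $i(\xi)\in I$. By (10), its mean gradient is still $\nabla f(x^*)$. Therefore $(p_I\lambda_ic_i/p_i)_{i\in I}$ is a multiplier for it. By Lemma 4, its residual sums over $J$ steps have expectations $J\lambda_i'c_i+\mathcal O(\sqrt J)$, where $\lambda'\in\Lambda$ is supported in $I$.

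*The vector $\lambda'$ vanishes on $N$.* Fix $j\in N\cap I$ and $J\ge1$. For the original chain, define
$$Y_k=\sum_{t=k}^{k+J-1}\langle c_j,z^t\rangle\mathbf 1_{\{i_t=j\}}\ge0,\qquad E_k=\{i_k,\dots,i_{k+J-1}\in I\}.$$
The event $E_k$ has probability $p_I^J$ and is independent of $w^k$. Given $E_k$, the next $J$ steps are those of the restricted chain started at $w^k$. Its residuals are unchanged if $w^k$ is replaced by $\pi_V(w^k)$, because $D_i\subseteq V$ for $i\in I$. Comparing with a start at $0$ by Lemma 3, we get
$$p_I^{-J}\,\mathbb EY_k\ge\mathbb E[Y_k\mid E_k]\ge J\lambda_j'-C\sqrt J-M\,\mathbb E\|\pi_V(w^k)\| .$$
Average over $k<K$ and let $K\to\infty$. The left side tends to zero, since
$$\frac1K\sum_{k<K}\mathbb EY_k\le\frac JK\,\mathbb E\langle c_j,S_j^{K+J}\rangle\to J\bar\lambda_j=0 .$$
By (11), $J\lambda'_j\le C\sqrt J+C$, with $C$ independent of $J$. Letting $J\to\infty$ gives $\lambda_j'=0$. Thus $\phi(\lambda')=0$.

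*The contradiction.* The support of $\lambda'$ lies in that of $\lambda$. So $\lambda+\varepsilon(\lambda-\lambda')\in\Lambda$ for small $\varepsilon>0$. At this point $\phi$ equals $(1+\varepsilon)\phi(\lambda)$, contradicting maximality. ∎

**Corollary 12.** *Consider a solvable, strictly feasible linear program in inequality form. Run SSPG for $K$ steps, with exact gradient and stepsize $K^{-1/2}$. With probability $1-\mathcal O(K^{-1/4})$, the set $\{i:\lambda_i^K>K^{-1/4}\}$ consists exactly of the constraints that are active on the whole optimal face.*

*Proof.* By the Goldman–Tucker theorem [21], a constraint is active on the whole optimal face exactly when some multiplier is positive on it. By Theorem 11, these constraints form the support of $\bar\lambda$. Apply Theorem 7(i) with $L_f=0$, and Markov's inequality. ∎

**Remark.** Minimize $-x_1-x_2$ subject to $x_1\le0$, $x_2\le0$ and $(-4x_1+3x_2)/5\le0$, with uniform sampling. The multipliers are $(1+\frac45t,\,1-\frac35t,\,t)$ for $0\le t\le\frac53$. The constant $\Sigma$ is smallest at $t=0$, but SSPG selects a point with $0<t<\frac53$.

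Neither extra hypothesis of Theorem 11 can be removed.

- For $f(x)=x^2/2-x$ with constraints $x\le0$ and $-x\le0$, the tangent chain stays nonnegative. So $\bar\lambda=(1,0)$, although $(2,1)$ is a multiplier.
- Take two equally likely copies of $x\le0$, paired respectively with $x^2/2+x$ and $x^2/2-3x$. The chain stays nonpositive and never uses the first copy, so $\bar\lambda=(0,1)$. With independent sampling, symmetry gives $(\frac12,\frac12)$.

The last example also shows that the pairing of smooth and nonsmooth samples, which leaves (1) unchanged, affects the selected multiplier.

## 5 Application to parametric sparse representation

The model considered in [1] is
$$\min_x\ \frac1{2m}\|Tx-y\|^2+\frac\alpha2\|x\|^2+\omega\|\Delta x\|_1,\qquad\alpha,\omega>0.$$
The index $i$ is uniform on $[m]$, and row $T_i$ is paired with $h_i(x)=m\omega|\Delta_ix|$. We assume $\Delta_i\ne0$. A *dual certificate* is a vector $q\in\partial\|\cdot\|_1(\Delta x^*)$ with $\nabla f(x^*)+\omega\Delta^Tq=0$. The proximal step already computes the scalar
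$$t_k=\pi_{[-1,1]}\Big(\frac{\Delta_{i_k}y^k}{m\omega\mu_k\|\Delta_{i_k}\|^2}\Big),\qquad\text{for which}\quad v^k=m\omega\,t_k\Delta_{i_k}^T .$$
Put $q_i^K=\frac mK\sum_{k<K}t_k\mathbf 1_{\{i_k=i\}}$. Recording these sums costs one addition per iteration.

**Corollary 13.** *Use the stepsizes of Theorem 7(ii).*

*(i) Whatever the linear dependencies among the rows of $\Delta$, the vectors $q^K$ converge almost surely to a deterministic certificate $\bar q$, and $\mathbb E\|q^K-\bar q\|=\mathcal O(K^{-1/2})$.*

*(ii) The same holds for streaming observations that satisfy Assumption 1(i). Suppose in addition that the law of $\Delta_ia(\xi)$, given $i(\xi)=i$, is unbounded above and below. If some certificate has $|q_i|<1$, then $|\bar q_i|<1$.*

*Proof.* Convergence follows from Theorem 7, since $u_i^K=m\omega q_i^K\Delta_i^T$.

If some certificate has $|q_i|<1$, then $D_i=[-\beta,\beta]c$, where $c=\Delta_i^T/\|\Delta_i\|$ and $\beta=m\omega\|\Delta_i\|$. Lemma 10 applies, and Markov's inequality gives $R$ with
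$$\sum_{k<K}\mathbb P(|\langle c,w^k\rangle|\le R)\ge K/2 .$$
The event $\{i_k=i,\ \langle c,a_k\rangle\le-R\}$ has a fixed positive probability and is independent of $w^k$. When both events occur, $\langle c,z^k\rangle\ge0$. Since $\langle c,z^k\rangle\ge-\beta$ whenever $i_k=i$, (6) gives $\bar q_i>-1$. The bound $\bar q_i<1$ is symmetric. ∎

## 6 Conclusion

On polyhedral problems, SSPG solves the dual problem as well as the primal one, and the sampling law determines which dual solution it finds. The constants in our rates depend on the angles between faces and on the constant of Lemma 6, and may be large. Estimating them for structured operators, such as graph incidence matrices, remains open.

## Appendix

### Proof of Proposition 8

Here $x^*=(1,0)$, and $u_1=u_2=(1,0)$ is a multiplier. Lemma 5 gives $r_k\le C\mu_k$.

Write $x^k=(1-s_k,t_k)$. By induction $s_k\in[0,1]$, and
$$y^k=\big(1+\mu_k-(1-\mu_k)s_k,\ (1-\mu_k)t_k+\mu_k\zeta_k\big).$$
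When $i_k=1$, we have $v^k=(\nu_k,0)$ with $\nu_k\in[0,1]$, and
$$s_k-2\mu_k\le s_{k+1}\le(s_k-\mu_k)_+,\qquad \nu_ks_{k+1}=0,\qquad s_k=0\Rightarrow\nu_k=1.\tag{12}$$
Put $\nu_k=0$ when $i_k=2$, and let $A_K=K^{-1}\sum_{k<K}\nu_k\in[0,1]$. Then $u_1^K=(2A_K,0)$. We show that $A_K$ is not Cauchy in probability. Throughout, $K$ is large.

*Step 1: $A_{3K}$ is often bounded away from zero.* By (12), $\Gamma_k=s_{k+1}$ when $i_k=1$. Dividing (7) by $\mu_k$ and summing gives $\sum_{K\le k<2K}\mathbb E\Gamma_k\le C$. Hence, for a sufficiently large fixed integer $R$,
$$\sum_{K\le k<2K}\mathbb P(i_k=1,\ s_{k+1}\le R/K)\ge K/2-CK/R\ge K/4 .$$
Before time $3K$, every stepsize is at least $1/(2K)$. If the displayed event is followed by $2R+1$ draws of index 1, then $\nu_{k+2R+1}=1$ by (12). So $\mathbb EA_{3K}\ge c_0:=2^{-2R-1}/12$, and
$$\mathbb P(A_{3K}\ge c_0/2)\ge c_0/2.\tag{13}$$

*Step 2: a long excursion along the circle.* Fix integers $J\ge1$ and $B\ge3$ with $3/B+2^{-J}\le c_0/4$, and fix $H>\sqrt{8J}$. Condition on $\xi_0,\dots,\xi_{K-1}$. By symmetry, assume $t_K\ge0$. Put $T_k=\sqrt K\,t_k$.

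For $K\le k<BK$ we have $\mu_k\le2/K$. Also $t_{k+1}$ equals $y_2^k$ divided by a number between $1$ and $((1+\mu_k)^2+(y_2^k)^2)^{1/2}$. Consequently, for a constant $C_H$,
$$|T_k|\le H+2\ \Rightarrow\ T_{k+1}\ge T_k+\sqrt K\mu_k\zeta_k-C_H/K .$$
Since $y\mapsto y/((1+\mu_k)^2+y^2)^{1/2}$ is increasing, we also have
$$T_k>H+2\ \Rightarrow\ T_{k+1}\ge H+1 .$$
Let $E$ be the event that, for all $K\le k\le BK$,
$$\Big|\sqrt K\sum_{K\le j<k}\mu_j\zeta_j-(C_H+H+3)\frac{k-K}K\Big|\le\frac14 .$$
By the functional central limit theorem, the rescaled sum, as a function of $\tau=k/K$, converges in law to the Wiener integral $\int_1^\tau2s^{-1}dW_s$ on $[1,B]$. The support of this process contains every continuous path that vanishes at $1$. So $\mathbb P(E)\ge c_1>0$, uniformly in the history.

On $E$, if $|T_l|\le H+2$ for $j\le l<k$, then
$$T_k\ge T_j+(H+3)(k-j)/K-\tfrac12 .$$
Thus $T_k$ stays at least $-\frac12$ until it exceeds $H+2$, which happens by time $2K$. Every later excursion below $H+2$ starts at height at least $H+1$, and so stays above $H$. Therefore $t_k^2\ge H^2/K$ for $2K\le k\le BK$.

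*Step 3: the half-plane is rarely used during the excursion.* On $E$, a draw $i_l=2$ with $2K\le l<BK$ places $x^{l+1}$ in the disc. This gives $s_{l+1}\ge t_{l+1}^2/2>4J/K$. By (12), for $2K+J\le k<BK$, the inequality $\nu_k>0$ then forces $i_{k-J}=\dots=i_k=1$.

By Markov's inequality, with probability at least $\frac12$ there are at most $2^{-J}BK$ such runs. This event is independent of $E$ and of the history. So, with conditional probability at least $c_1/2$,
$$A_{BK}\le3/B+2^{-J}\le c_0/4 .$$
Apply this with $3K$ in place of $K$, and combine it with (13). For all large $K$,
$$\mathbb P(A_{3K}-A_{3BK}\ge c_0/4)\ge c_0c_1/4 .\qquad∎$$

### Proof of sharpness in Theorem 9

Fix a small $\varepsilon>0$ and $n\ge\varepsilon^{-4}$. All implied constants below are absolute. Let $a$ be uniform on $\{\pm n^{-1/2}\}^n$, and use $a$ itself as the index. Let $Q$ be a polytope lying between the centered balls of radii $1-\varepsilon$ and $1$.

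Let $D_a$ be the cone generated by $a+\varepsilon Q$, and let $h_a$ be the indicator of its polar cone. Take $f(x;a)=\frac12\|x\|^2+\langle a,x\rangle$. Then $x^*=0$ and $\partial h_a(0)=D_a$. The vector $u=0$ is a multiplier, with $\Sigma(0)=2$.

Consider one step $(w,a)\mapsto(z,w^+)$ of the tangent chain, and put $s=\varepsilon\|w\|$. The formula for the norm of a projection onto a cone gives
$$\|z\|=\max_{q\in Q}\frac{\langle w-a,a+\varepsilon q\rangle_+}{\|a+\varepsilon q\|}=(s-1)_++\mathcal O\big(\varepsilon(1+s)+|\langle w,a\rangle|\big).\tag{14}$$
For fixed $w$, we have $\mathbb E\langle w,a\rangle^4\le3\|w\|^4/n^2\le3\varepsilon^4s^4$. By Moreau's decomposition, the increment $\chi=\|w^+\|^2-\|w\|^2$ equals $1-2\langle w,a\rangle-\|z\|^2$. Hence
$$\mathbb E[\chi\mid w]=1-(s-1)_+^2+\mathcal O(\varepsilon(1+s^2)),\qquad \mathbb E[\chi^2\mid w]=\mathcal O(1+s^4).$$

Put $U(w)=(s^2-4)^2$, so that $U(w^+)=U(w)+2\varepsilon^2(s^2-4)\chi+\varepsilon^4\chi^2$. Checking $s\le1$ and $s\ge1$ separately gives
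$$(s^2-4)\big((s-1)_+^2-1\big)\ge U(w)/4 .$$
Therefore
$$\mathbb E[U(w^+)\mid w]\le(1-\varepsilon^2/2)\,U(w)+\mathcal O\big(\varepsilon^3(1+U(w))\big).$$
For small $\varepsilon$, it follows that $\limsup_k\mathbb EU(w^k)=\mathcal O(\varepsilon)$.

Since $|s-2|\le\sqrt{U(w)}/2$, (14) yields $\liminf_k\mathbb E\|z^k\|\ge1-\mathcal O(\sqrt\varepsilon)$. Every $z\in D_a$ satisfies $\langle z,a\rangle\ge\frac{1-\varepsilon}{1+\varepsilon}\|z\|$. By (6), $\mathbb E\langle\bar u_a,a\rangle\ge1-\mathcal O(\sqrt\varepsilon)$. Finally,
$$\Sigma(\bar u)\ge2\big(\mathbb E\langle a+\bar u_a,a\rangle\big)^2\ge\big(4-\mathcal O(\sqrt\varepsilon)\big)\,\Sigma(0).$$
Letting $\varepsilon\to0$ proves the claim. ∎
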